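# The Stationary Distribution Determines the Speed of the (1+λ) EA in the Dueling Bandit Setting

Claude

*Autonomous unpublished manuscript*

## Abstract

In the (Multi-) Dueling Bandit setting, the (1+λ) EA keeps one of $n$ arms, lets it compete against $\lambda$ random challengers, and continues with the winner. The feedback may be noisy and cyclic, so the resulting Markov chain is in general not reversible, and many different instances share one stationary distribution $\pi$. We ask whether such instances can differ in how fast the algorithm converges.

We show that they essentially cannot. For every feedback rule that ignores the order of the queried arms, the mixing time is $\Theta(1+n\pi_{\max}/\lambda)$, with absolute constants. From its usual random start, the algorithm is also a nearly optimal sampler of $\pi$. If a procedure with full knowledge of the instance gets within distance $\varepsilon$ of $\pi$ by selecting among $N$ random arms, then the (1+1) EA is within $\varepsilon+N/(N+t)$ after $t$ duels. For duels, we also determine the leading constant of the mixing time in terms of the best Borda score.

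## 1 Introduction

Evolutionary algorithms (EAs) often access their search space only through comparisons. When the comparisons are noisy, an EA does not settle on one search point. Its current solution approaches a *stationary distribution*, which describes what the algorithm delivers in the long run. The *mixing time* describes how long one has to wait for this.

Brandt, Hammer, Kötzing and Sander [4] studied both quantities in the *Dueling Bandit* setting. There are $n$ arms, and arm $i$ beats arm $j$ with probability $M(i,j)$. Their (1+1) EA lets its incumbent duel a uniformly random challenger and keeps the winner. They bound the stationary probability of a Condorcet winner, and they prove that the mixing time satisfies $\tau(\varepsilon)\le n\ln(1/\varepsilon)$ for every $M$. Earlier, Fischer, Procaccia and Samorodnitsky [6] obtained polynomial mixing for this chain on deterministic tournaments. Neither bound distinguishes one instance from another.

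The matrix $M$ has $\binom n2$ free parameters, while its stationary distribution $\pi$ has only $n-1$. The remaining parameters describe how probability circulates along cycles of arms. This suggests the following question.

> *Can two instances with the same stationary distribution differ substantially in how fast the algorithm reaches it?*

Much is known when there is no circulation. Under the Plackett-Luce model, the (1+1) EA is Barker's sampler with independent proposals (see [7]). The version with $\lambda$ challengers is then *iterated sampling importance resampling*, which mixes in time $O(1+n\pi_{\max}/\lambda)$ [1, 12], in line with classical results on the independence sampler [13, 14]. Bertholom, Douc and Roueff [2] recently found its exact rate on non-atomic spaces. Convergence without a bound on the importance weights is studied in [5]. Kurennoy, Yarullin and Reid [9] show that Metropolis-Hastings and importance resampling asymptotically match the best possible selection among random proposals.

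All these samplers choose their next state by means of one weight per state, and the proofs use these weights. General feedback has no such weights. Even the majority vote over repeated duels proposed in [4] leaves the Plackett-Luce model. The one-step minorization behind [1, 2, 12] can also fail completely: if every arm surely loses to some other arm, then no arm can be reached from all arms in one step. For a different chain built from preferences, Koriyama and Liang [8] allow cycles, with a rate that deteriorates as the cyclic component grows.

We answer the question in the negative, for any number of challengers and with no transitivity assumption. In Section 3 we prove that the mixing time is $\Theta(1+n\pi_{\max}/\lambda)$ on every instance (Theorem 3.6). In particular, the bound of [4] on $\tau(1/4)$ has the right order exactly when some arm has constant stationary probability.

The mixing time refers to the worst initial arm, whereas the algorithm starts at a random one. In Section 4 we bound its distance $d_t$ from stationarity at every time $t$, again in terms of $\pi$ alone (Theorem 4.1). For the (1+1) EA and every $K\ge1$, the result reads

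$$\sum_j\Big(\pi_j-\frac{t+1}{n}\Big)_+\;\le\; d_t\;\le\;\sum_j\Big(\pi_j-\frac Kn\Big)_++\frac{K}{K+t}.$$

The left-hand side also bounds the error of every procedure that selects among $t+1$ random arms, even one that knows $M$. The EA is therefore close to optimal on each instance (Corollary 4.3).

In Section 5 we return to duels. If the best Borda score is $1-\beta$, then $\tau(\varepsilon)=(1+o(1))\ln(1/\varepsilon)/\beta$ whenever $\beta,\varepsilon\to0$ with $\varepsilon\ge 1/(n\beta)$ (Theorem 5.1). This is an asymptotic counterpart, for arbitrary matrices, of the exact rates in [2]. The same formula is false for queries of three arms (Example 5.4).

Section 2 collects the tools. One computation for Section 5 is deferred to the appendix.

## 2 Methods and Tools

We write $S=[1..n]$ with $n\ge2$, and $y_+=\max\{y,0\}$. Measures on $S$ are row vectors, and $\delta_x$ is the point mass at $x$. For a signed measure $v$ of total mass zero, with positive and negative parts $v^+$ and $v^-$, let
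$$\|v\|=\tfrac12\sum_j|v_j|=v^+(S)=v^-(S).$$

Every transition matrix $P$ satisfies $\|vP\|\le\|v\|$. The mixing time is
$$\tau(\varepsilon)=\min\{t:\ \|\delta_xP^t-\pi\|\le\varepsilon\text{ for all }x\in S\}.$$
It satisfies $\tau(\varepsilon)\le\lceil\log_2(1/\varepsilon)\rceil\,\tau(1/4)$; see [11, Chapter 4].

In Section 5 we need the following weighted form of Landau's observation [10] that only few players in a tournament can have a low score.

**Lemma 2.1.** *Let $A$ be a non-negative matrix with $A(i,j)+A(j,i)=1$ for all $i,j\in S$. Let $\nu$ be a distribution on $S$ and $y_j=\sum_i\nu_iA(j,i)$. Then $\nu\{j:y_j\le y\}\le2y$ for all $y\ge0$. Moreover, for $\eta\in(0,1]$ and every non-negative, decreasing, continuously differentiable $\varphi$ on $[\eta,1]$,*
$$\sum_{j:\,y_j\ge\eta}\nu_j\varphi(y_j)\le2\eta\varphi(\eta)+2\int_\eta^1\varphi(y)\,dy.$$

*Proof.* For $B=\{j:y_j\le y\}$ we have $y\,\nu(B)\ge\sum_{i,j\in B}\nu_i\nu_jA(j,i)=\nu(B)^2/2$. This is the first claim. It bounds the sum in the second claim by $\varphi(1)+\int_\eta^1 2y\,(-\varphi'(y))\,dy$. Integration by parts finishes the proof. ∎

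## 3 Stochastic Queries: the (1+λ) EA

Our only assumption on the feedback is that it does not know which of the queried arms is the incumbent.

**Definition 3.1 (Query rule).** Let $\lambda\ge1$. A *query rule* assigns to each tuple $z=(z_0,\dots,z_\lambda)\in S^{\lambda+1}$ a probability vector $(W_0(z),\dots,W_\lambda(z))$, such that permuting the entries of $z$ permutes this vector in the same way. Position $k$ wins with probability $W_k(z)$, and Query$(z)$ returns the arm at the winning position.

Any feedback that depends only on the set of queried arms is of this form: split the winning probability of an arm evenly among its copies. Examples are the Plackett-Luce model, majority votes over repeated queries, and randomly seeded knockout tournaments.

For $\lambda=1$, a query rule is a matrix $M(i,j)=W_0(i,j)$ with $M(i,j)+M(j,i)=1$. Entries $0$ and $1$ are allowed. Our convention $M(i,i)=1/2$ gives the same chain as in [4].

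Challengers are drawn from a distribution $q$ on $S$ with positive entries. The statements in the introduction refer to uniform $q$.

> **Algorithm 1:** (1+λ) EA
> 1. Sample $X_0\sim q$.
> 2. **for** $t=0$ **to** $\infty$ **do**
> 3. &emsp;Sample $Z_1,\dots,Z_\lambda\sim q$ independently.
> 4. &emsp;$X_{t+1}\leftarrow\mathrm{Query}(X_t,Z_1,\dots,Z_\lambda)$.

Let $P$ be the transition matrix and fix a stationary distribution $\pi$. It will turn out to be unique. For $K\ge1$, define
$$w=\max_j\frac{\pi_j}{q_j},\qquad T(K)=\sum_j(\pi_j-Kq_j)_+ .$$
Thus $T(w)=0$, and $w=n\pi_{\max}$ for uniform $q$.

Throughout, $Z_0,\dots,Z_\lambda$ are independent with distribution $q$. For an arm $j$ and a signed measure $\nu$, let
$$\ell_j=1-\mathrm E[W_0(j,Z_1,\dots,Z_\lambda)],\qquad f_j(\nu)=\sum_i\nu_i\,\mathrm E[W_0(j,i,Z_2,\dots,Z_\lambda)].$$
So $\ell_j$ is the probability that $j$ loses as the incumbent. For a distribution $\nu$, the value $f_j(\nu)$ is the probability that $j$ wins as a challenger when the incumbent is drawn from $\nu$. We abbreviate $f_j=f_j(\pi)$ and $\beta=\min_j\ell_j$.

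If a challenger is a copy of the incumbent, then position $0$ wins with probability at most $1/2$. Hence
$$\ell_j\ge\tfrac12\big(1-(1-q_j)^\lambda\big)>0.\tag{1}$$
Distinguishing which position wins, we obtain
$$(\nu P)_j=(1-\ell_j)\nu_j+\lambda q_jf_j(\nu).\tag{2}$$
We call $c_j=\lambda q_j/\ell_j$ the *ceiling* of arm $j$. For $\nu=\pi$, equation (2) becomes
$$\pi_j=f_jc_j.\tag{3}$$
This identity takes the place of detailed balance, which does not hold in general.

The analysis rests on three lemmas. The first says that the chain never pushes an arm above its ceiling. For a distribution $\nu$, let $\mathrm{ex}(\nu)=\sum_j(\nu_j-c_j)_+$.

**Lemma 3.2.** *For every distribution $\nu$ we have $\mathrm{ex}(\nu P)\le\mathrm{ex}(\nu)$. Furthermore, $\mathrm{ex}(qP^t)=0$ and $\mathrm{ex}(\delta_xP^t)\le(1-\ell_x)^t$ for all $t$ and $x$.*

*Proof.* Since $f_j(\nu)\le1$ and $\lambda q_j=\ell_jc_j$, equation (2) gives $(\nu P)_j-c_j\le(1-\ell_j)(\nu_j-c_j)$. Take positive parts, iterate, and note that $q_j\le c_j$. ∎

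The next statements hold for every $K\ge1$ and for both of the following choices of parameters.

- *Duel parameters*, for $\lambda=1$ only: $\theta=0$ and $H=L=K$.
- *General parameters*: any $\theta\in(0,1]$, with
$$H=2\lambda+K\ln(e/\theta),\qquad L=2+\frac{2H}{\lambda}=6+\frac{2K}{\lambda}\ln(e/\theta).$$

The second lemma says that an arm which rarely loses against random arms also does well against the stationary incumbent.

**Lemma 3.3.** *Every arm $j$ satisfies $1-f_j\le T(K)+\theta+H\ell_j/\lambda$.*

*Proof.* Let $g(i)=\min\{\pi_i/q_i,K\}$, so that $\mathrm E[g(Z_1)]=1-T(K)$. Let
$$\Lambda=1-W_0(j,Z_1,\dots,Z_\lambda),\qquad G=\sum_{k=1}^\lambda g(Z_k).$$
Then $1-f_j\le T(K)+\mathrm E[g(Z_1)\Lambda]$. Both $\Lambda$ and $G$ are symmetric in $Z_1,\dots,Z_\lambda$, so
$$\mathrm E\big[g(Z_1)\Lambda\mathbf 1_{G\le H}\big]=\tfrac1\lambda\,\mathrm E\big[G\Lambda\mathbf 1_{G\le H}\big]\le H\ell_j/\lambda .$$
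With the duel parameters, $G\le H$ always holds and we are done.

With the general parameters, $G>H$ implies $\sum_{k\ge2}g(Z_k)>2\lambda+K\ln(1/\theta)$. The latter event is independent of $Z_1$. From $e^y\le1+2y$ on $[0,1]$ we get $\mathrm E[e^{g(Z_k)/K}]\le e^{2/K}$, so by Markov's inequality the event has probability at most $\theta$. Hence $\mathrm E[g(Z_1)\mathbf 1_{G>H}]\le\theta$. ∎

The third lemma is a coupling step. If each of two runs draws the other's incumbent as a challenger, both can make the same query. Brandt et al. [4] use the probability $1/n$ of drawing the other incumbent. We apply this idea to whole distributions, which is much more effective when they are spread out. The use of Jensen's inequality below follows [1, 12].

**Lemma 3.4.** *Let $v$ be a difference of two distributions and let $a>0$. Suppose that $\sum_j\min\{v_j^+,Hq_j\}\ge a$ and $\sum_j\min\{v_j^-,Hq_j\}\ge a$. Then $\|vP\|\le\|v\|-a^2/L$.*

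*Proof.* Choose non-negative measures $\alpha\le\min\{v^+,Hq\}$ and $\alpha'\le\min\{v^-,Hq\}$, each of mass $a$. Then
$$\|v-(\alpha-\alpha')\|=\|v\|-a,\qquad \|(\alpha-\alpha')P\|=a-\omega,$$
where $\omega=\sum_j\min\{(\alpha P)_j,(\alpha'P)_j\}$. It suffices to show $\omega\ge a^2/L$.

The densities $g=\alpha/q$ and $g'=\alpha'/q$ are at most $H$ and have disjoint supports. Let $G=\sum_{k=0}^\lambda g(Z_k)$ and $G'=\sum_{k=0}^\lambda g'(Z_k)$, and let $Y=\mathrm{Query}(Z_0,\dots,Z_\lambda)$. The symmetry of the query rule gives
$$(\alpha P)_j=\mathrm E[g(Z_0)\mathbf 1_{Y=j}]=\frac{\mathrm E[G\,\mathbf 1_{Y=j}]}{\lambda+1},$$
and likewise for $\alpha'$. Therefore $\omega\ge\mathrm E[\min\{G,G'\}]/(\lambda+1)$.

For $\lambda=1$,
$$\min\{G,G'\}\ge\min\{g(Z_0),g'(Z_1)\}+\min\{g(Z_1),g'(Z_0)\}\ge\frac{g(Z_0)g'(Z_1)+g(Z_1)g'(Z_0)}{H}.$$
This gives $\omega\ge a^2/H$, as needed for the duel parameters.

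In general, we use $\min\{G,G'\}\ge GG'/(G+G')$, with $0/0=0$, and expand the product. By symmetry,
$$\omega\ge\lambda\,\mathrm E\left[\frac{g(Z_0)g'(Z_1)}{G+G'}\right]\ge\lambda a^2\,\mathrm E\left[\frac1{2H+\sum_{k\ge2}(g+g')(Z_k)}\right]\ge\frac{\lambda a^2}{2H+2\lambda}=\frac{a^2}{L}.$$
The second step uses $g+g'\le H$ and independence. The third uses Jensen's inequality and $a\le1$. ∎

Lemma 3.4 needs both the deficit and the surplus relative to $\pi$ to be spread out. The deficit is at most $\pi$, so it is controlled by $T(K)$. The surplus could in principle pile up on a few arms that rarely lose. But by Lemma 3.3 and (3), the stationary probability of such an arm is already a large part of its ceiling, which leaves little room for a surplus. The next proposition makes this precise.

**Proposition 3.5.** *For every initial distribution $\nu$ and every $t\ge0$,*
$$\|\nu P^t-\pi\|\le T(K)+\theta+\mathrm{ex}(\nu)+\frac{L}{L+t}.$$

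*Proof.* Let $D=T(K)+\theta+\mathrm{ex}(\nu)$ and $a_r=\|\nu P^r-\pi\|-D$. Fix $r$, and write $\mu=\nu P^r$ and $v=\mu-\pi$.

Since $v^-\le\pi$ and $H\ge K$, we have $\sum_j(v_j^--Hq_j)_+\le T(K)\le D$.

For the positive part, let $m_j=\min\{\mu_j,c_j\}$. By (3), $\pi_j\ge f_jm_j$. Using Lemma 3.3 and $\ell_jm_j\le\lambda q_j$, we get
$$v_j\le(\mu_j-c_j)_++(1-f_j)m_j\le(\mu_j-c_j)_++(T(K)+\theta)\mu_j+Hq_j .$$
With Lemma 3.2, this gives $\sum_j(v_j^+-Hq_j)_+\le D$.

So, if $a_r>0$, Lemma 3.4 applies with $a=a_r$ and yields $a_{r+1}\le a_r-a_r^2/L$.

There is nothing to prove if $a_t\le0$. Otherwise $1\ge a_0\ge\dots\ge a_t>0$, and the recurrence gives $1/a_{r+1}\ge1/a_r+1/L$ for all $r<t$. Hence $a_t\le L/(L+t)$. ∎

We can now determine the mixing time.

**Theorem 3.6 (Mixing time).** *Consider the (1+λ) EA with any query rule. Its stationary distribution is unique. With $s=1+w/\lambda$,*
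$$\frac s{12}\le\tau(1/4)\le92\,s\qquad\text{and}\qquad\frac1{5s}\le\beta\le\frac2s .$$
*For $\lambda=1$ we have $w/6\le\tau(1/4)\le12w$ and $1/(2w)\le\beta\le1/w$.*

*Proof.* We take $K=w$, so that $T(K)=0$.

*Bounds on $\beta$.* By (3), $w\le\lambda/\beta$. Thus $\beta\le\min\{1,\lambda/w\}\le2/s$. Also by (3), $f_j\le w\ell_j/\lambda$. Adding Lemma 3.3 gives
$$1\le\theta+(w+H)\ell_j/\lambda .$$
For $\theta=1/e$ we have $(w+H)/\lambda\le3s$, so $\ell_j\ge(1-1/e)/(3s)\ge1/(5s)$. The duel parameters give $\ell_j\ge1/(2w)$.

*Upper bound on $\tau$.* Take $\theta=1/12$, so that $L\le7s$. By Lemma 3.2, after $\lceil5s\ln12\rceil$ iterations from any arm, the distribution $\nu$ satisfies $\mathrm{ex}(\nu)\le1/12$. By Proposition 3.5, after $\lceil77s\rceil$ further iterations its distance from $\pi$ is at most $3/12$. The total number of iterations is at most $92s$.

With the duel parameters, $\lceil2w\ln12\rceil+\lceil5w\rceil\le12w$ iterations give distance at most $1/12+1/6$.

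In particular, some power of $P$ contracts all distances by a factor of $1/2$, so $\pi$ is unique.

*Lower bound on $\tau$.* Let $\ell_x=\beta$ and $y\ne x$. Then $P^t(x,x)\ge1-\beta t$. The chain can enter $x$ only when $x$ is drawn as a challenger, so (1) gives $P^t(y,x)\le2\beta t$. At $t=\tau(1/4)$ these two probabilities differ by at most $1/2$. Hence $\tau(1/4)\ge1/(6\beta)$, and the upper bounds on $\beta$ finish the proof. ∎

The symmetry in Definition 3.1 cannot be dropped. A rule that simply retains the incumbent with some extra probability leaves $\pi$ unchanged and slows the chain by an arbitrary factor.

## 4 Convergence from a Random Start

A few arms of negligible total probability can make $w$ large. They determine the mixing time, but hardly affect a run that starts from $q$. The right measure for such a run is the function $T$. Let $d_t=\|qP^t-\pi\|$.

**Theorem 4.1 (Distance at every time).** *Consider the (1+λ) EA with any query rule, and let $K\ge1$.*

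1. *For all $t$, we have $d_t\ge T(1+\lambda t)$.*
2. *If $\lambda=1$, then $d_t\le T(K)+K/(K+t)$ for all $t$.*
3. *If $\lambda t\ge K$, then*
$$d_t\le T(K)+\frac6t+\frac K{\lambda t}\Big(3+2\ln\frac{\lambda t}K\Big).$$
4. *If $T(K)\le1/8$, $r\in\mathbb N$ and $t\ge260\,r\,(1+K/\lambda)$, then $d_t\le2T(K)+2^{-r}$.*

The first part holds for a much larger class of algorithms. An *$N$-selector* is a randomized procedure that draws independent samples from $q$, at most $N$ in expectation, and returns one of them. It may know the query rule and $\pi$, store all samples, and stop adaptively. The following obstruction is standard in approximate rejection sampling; see [3].

**Lemma 4.2.** *The output distribution $\nu$ of an $N$-selector satisfies $\|\nu-\pi\|\ge T(N)$.*

*Proof.* The probability $\nu_j$ is at most the expected number of samples equal to $j$. By Wald's identity, this is at most $Nq_j$. Hence $\sum_j(\pi_j-\nu_j)_+\ge T(N)$. ∎

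*Proof of Theorem 4.1.* The EA stopped at time $t$ is a $(1+\lambda t)$-selector, which gives part 1. Parts 2 and 3 are Proposition 3.5 for $\nu=q$, with the duel parameters and with $\theta=K/(\lambda t)$, respectively.

For part 4, let $s=1+K/\lambda$ and $\theta=1/24$. Then $H\le5\lambda s$ and $L\le9s$. Let $B=\{j:\ell_j<1/(15s)\}$ and $v=qP^t-\pi$. We show that $B$ carries little of $v$, and that the rest of $v$ contracts.

For $j\in B$, Lemma 3.3 gives $1-f_j\le\frac18+\frac1{24}+\frac13=\frac12$. By (3),
$$\pi_j\ge c_j/2\ge2Kq_j .$$
It follows that $\pi_j\le2(\pi_j-Kq_j)$, and so $\pi(B)\le2T(K)$. By Lemma 3.2 we also have $(qP^t)_j\le c_j\le2\pi_j$, and so $|v_j|\le\pi_j$ on $B$. Thus each of $v^+$ and $v^-$ has mass at least $a=(d_t-2T(K))_+$ outside $B$.

Let $m=\lceil48s\rceil+\lceil207s\rceil\le260s$. For $x\notin B$, Lemma 3.2 gives $\mathrm{ex}(\delta_xP^{\lceil48s\rceil})\le e^{-3.2}\le1/24$. Proposition 3.5 then gives
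$$\|\delta_xP^m-\pi\|\le\tfrac18+\tfrac3{24}=\tfrac14 .$$

Choose non-negative measures $\alpha\le v^+$ and $\alpha'\le v^-$ of mass $a$ that vanish on $B$. By convexity and the triangle inequality, $\|(\alpha-\alpha')P^m\|\le a/2$. Hence $d_{t+m}\le d_t-a/2$. So $(d_t-2T(K))_+$ at least halves every $m$ iterations. ∎

Taking $K=N$ and using Lemma 4.2, we can compare the EA with the best selector on the same instance.

**Corollary 4.3 (Optimality on every instance).** *Suppose that the output of some $N$-selector is within distance $\varepsilon$ of $\pi$, and let $\eta\in(0,1/2]$.*

1. *The (1+1) EA satisfies $d_t\le\varepsilon+\eta$ for all $t\ge N/\eta$.*
2. *If $\varepsilon\le1/8$, the (1+λ) EA satisfies $d_t\le2\varepsilon+\eta$ after $O((1+N/\lambda)\log(1/\eta))$ iterations.*

The logarithm in the second part is necessary.

**Example 4.4.** Let $q$ be uniform, $n\ge3$ and $\lambda=1$. Take Plackett-Luce utilities $u_1=n-1$ and $u_2=\dots=u_n=1$. The chain enters arm $1$ and leaves it with the same probability $(n-1)/n^2$. Thus $\pi_1=1/2$ and
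$$d_t=\Big(\frac12-\frac1n\Big)\Big(1-\frac{2(n-1)}{n^2}\Big)^t .$$
So the EA needs $\Omega(n\log(1/\eta))$ iterations to reach a small distance $\eta$.

In contrast, an $n$-selector can be exact. Among $n$ samples, arm $1$ is present with probability above $1/2$, and it is the only arm present with probability below $1/2$. The selector can therefore return arm $1$ with probability exactly $1/2$, and otherwise the first other sample.

When $\ln(\pi_j/q_j)$ fluctuates on a large scale, the bounds of Theorem 4.1 meet. The following limit was proved for Metropolis-Hastings and importance resampling in [9, Theorem 3]. It holds for every query rule.

**Corollary 4.5.** *Consider a sequence of instances, and let $R=\pi_X/q_X$ with $X\sim\pi$. Suppose that, for some sequences $m$ and $b\to\infty$, the variable $(\ln R-m)/b$ converges in distribution, with limiting distribution function $\Psi$. If $t\to\infty$ and $(\ln(\lambda t)-m)/b$ tends to a continuity point $y$ of $\Psi$, then $d_t\to1-\Psi(y)$.*

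*Proof.* Since $T(K)=\mathrm E[(1-K/R)_+]$, every $C\ge1$ satisfies
$$\Pr[R>CK]-1/C\le T(K)\le\Pr[R>K].$$
Let $C\to\infty$ so slowly that $C\le t$ and $\ln C=o(b)$. Apply part 1 of Theorem 4.1, and part 3 with $K=\lambda t/C$. ∎

## 5 Comparison of Two Arms

Let $\lambda=1$. Then $1-\ell_j=\sum_iq_iM(j,i)$ is the *Borda score* of arm $j$, and $1-\beta$ is the best Borda score. The $q$-average of the scores is $1/2$, so $\beta\le1/2$.

An arm with the best score wins $t$ duels in a row with probability $(1-\beta)^t$. The next theorem shows that, to first order, nothing delays mixing more than this winning streak.

**Theorem 5.1 (Leading constant).** *Consider the (1+1) EA with any matrix $M$, and let $\varepsilon\in(0,1/4]$. Then*
$$\frac{1-\beta}\beta\ln\frac1{\varepsilon+q_{\max}/\beta}\;\le\;\tau(\varepsilon)\;\le\;\frac{1+O(\sqrt\beta)}\beta\Big(\ln\frac1\varepsilon+\frac32\ln\ln\frac1\varepsilon+O(1)\Big),$$
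*with absolute implied constants. In particular, if $q$ is uniform and $\beta,\varepsilon\to0$ with $\varepsilon\ge1/(n\beta)$, then*
$$\tau(\varepsilon)=(1+o(1))\,\frac{\ln(1/\varepsilon)}\beta .$$

For the proof we use a quadratic potential that is weighted by $q$, in place of the customary $\pi$. With this weighting, the skew-symmetric part of $M$ cancels to first order. For a signed measure $v$, let
$$\Phi(v)=\sum_j\frac{v_j^2}{q_j},\qquad Q(v)=\sum_j\frac{\ell_jv_j^2}{q_j},\qquad\text{and set}\quad\gamma=\frac{\beta(1-\sqrt\beta)}{1+40\sqrt\beta}.$$
Note that $\sqrt\Phi$ is a norm and that $\gamma\le1/4$.

**Lemma 5.2.** *Every signed measure $v$ of total mass zero satisfies*

1. $\Phi(vP)+Q(vP)\le\Phi(v)$, *and*
2. $\Phi(vP^t)\le64e^{-2\gamma t}\Phi(v)$ *for all $t\ge0$.*

The proof is in the appendix. Applying the lemma directly to $\delta_x-\pi$ would cost an additional $\ln(n)/\beta$ iterations. To avoid this, we first split off the initial winning streak.

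*Proof of Theorem 5.1.* For the lower bound, let $\ell_x=\beta$. By (3),
$$P^t(x,x)-\pi_x\ge(1-\beta)^t-q_x/\beta .$$
The claim follows from $-\ln(1-\beta)\le\beta/(1-\beta)$.

For the upper bound, fix any arm $x$ and any $t\ge1$. Let $R_j=q_jM(j,x)$ and $z=R-\ell_x\pi$. Then $z$ has total mass zero, and (2) gives $(\delta_x-\pi)P=(1-\ell_x)(\delta_x-\pi)+z$. By induction,
$$(\delta_x-\pi)P^t=(1-\ell_x)^t(\delta_x-\pi)+u_t,\qquad u_t=\sum_{k=0}^{t-1}(1-\ell_x)^k\,zP^{t-1-k}.\tag{4}$$

We have $\Phi(R)\le\ell_x\le\ell_x^2/\beta$ and $\Phi(\pi)\le w\le1/\beta$. So $\sqrt{\Phi(z)}\le2\ell_x/\sqrt\beta$, and part 2 of Lemma 5.2 gives
$$\sqrt{\beta\,\Phi(u_t)}\le16\,e^{-\gamma(t-1)}\,\ell_x\sum_{k=0}^{t-1}e^{-(\ell_x-\gamma)k}\le21\,(2+\gamma t)\,e^{-\gamma t}.\tag{5}$$
In the last step we split the factor $\ell_x$ as $\gamma+(\ell_x-\gamma)$ and used $y/(1-e^{-y})\le2$ on $(0,1]$.

Let $m=\lceil1/\beta\rceil$. By part 1 of Lemma 5.2, $\sum_{k=1}^mQ(u_tP^k)\le\Phi(u_t)$. Hence, for some $k\in[1..m]$, the measure $u=u_tP^k$ satisfies $Q(u)\le\beta\,\Phi(u_t)$.

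It remains to pass to total variation. Let $\eta=e^{-\gamma t}$. Lemma 2.1 with $\nu=\pi$ and $A=M$, together with (3), gives
$$\pi\{j:f_j<\eta\}\le2\eta,\qquad\sum_{j:\,f_j\ge\eta}\frac{q_j}{\ell_j}=\sum_{j:\,f_j\ge\eta}\frac{\pi_j}{f_j}\le2+2\gamma t .$$
We bound the negative part of $\delta_xP^{t+k}-\pi$ by $\pi_j$ where $f_j<\eta$, and by means of (4) elsewhere. With the Cauchy-Schwarz inequality and (5), this yields
$$\begin{aligned}\|\delta_xP^{t+k}-\pi\|&\le2\eta+(1-\ell_x)^t+\sum_{j:\,f_j\ge\eta}|u_j|\\&\le3\eta+\sqrt{Q(u)\,(2+2\gamma t)}\\&\le32\,(2+\gamma t)^{3/2}e^{-\gamma t}.\end{aligned}$$
By monotonicity, the same bound holds at time $t+m$. It is at most $\varepsilon$ for some $t$ with $\gamma t=\ln(1/\varepsilon)+\frac32\ln\ln(1/\varepsilon)+O(1)$. Finally, $m=O(1/\gamma)$ and $1/\gamma=(1+O(\sqrt\beta))/\beta$. ∎

We now apply the results to the Condorcet winner search of [4]. The stationary probability of a Condorcet winner can be close to $1/n$, so we bound the relative error.

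**Corollary 5.3.** *Consider the (1+1) EA with uniform $q$, and let $i^*$ be a Condorcet winner, that is, $M(i^*,i)>1/2$ for all $i\ne i^*$.*

1. *For $\varepsilon\in(0,1/2]$, after $O(n\pi_{\max}\log(1/\varepsilon))$ iterations and at all later times,*
$$|\Pr[X_t=i^*]-\pi_{i^*}|\le\varepsilon\,\pi_{i^*}.$$
2. *Suppose that $M(i^*,i)=1-p$ for all $i\ne i^*$ and that $i^*$ has the best Borda score. Then $\tau(1/4)=\Theta(\min\{n,1/p\})$. If $p,\varepsilon\to0$ with $\varepsilon np\ge1$, then $\tau(\varepsilon)=(1+o(1))\ln(1/\varepsilon)/p$.*

*Proof.* Let $v_t=qP^t-\pi$. Since $f_{i^*}\ge1/2$, we have $c_{i^*}\le2\pi_{i^*}$. Lemma 3.2 then gives $|(v_t)_{i^*}|\le\pi_{i^*}$. Moreover, $|f_{i^*}(v_r)|\le d_t$ for all $r\ge t$. Iterating (2) yields
$$|(v_{t+k})_{i^*}|\le(1-\beta)^k\pi_{i^*}+d_tc_{i^*}\le\big((1-\beta)^k+2d_t\big)\pi_{i^*}.$$
Part 1 now follows from Theorem 3.6. In part 2 we have $\beta=p+(1/2-p)/n$, and Theorems 3.6 and 5.1 apply. ∎

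The order $1/\beta$ of the mixing time holds for every $\lambda$, but the leading constant is special to duels.

**Example 5.4 (Queries of three arms).** Let $\lambda=2$. Take two disjoint camps $A$ and $A'$ of $q$-measure $a$ each, and call the other arms neutral. The query rule is as follows.

- If exactly one camp is present, a uniformly random position holding one of its members wins.
- If both camps and a neutral arm are present, the neutral arm wins.
- Otherwise a uniformly random position wins.

As $a\to0$, we have $\beta=3a+O(a^2)$, attained in the camps. By symmetry, $\mathbf 1_A-\mathbf 1_{A'}$ is an eigenfunction of $P$, and its eigenvalue is $\rho=1-2a+O(a^2)$. Thus $\|\delta_xP^t-\pi\|\ge\rho^t/2$ for $x\in A$. As $a,\varepsilon\to0$, this gives
$$\tau(\varepsilon)\ge\big(\tfrac32-o(1)\big)\frac{\ln(1/\varepsilon)}\beta,$$
however large $n$ is.

## 6 Conclusion

We asked whether cyclic feedback can change the speed of an evolutionary algorithm without changing its stationary distribution. For the (1+λ) EA with independent challengers, it can change the mixing time by at most a constant factor. From a random start, the algorithm is nearly as fast as a procedure that knows the whole instance. Any modification of the queries that treats all positions alike, such as repeating duels, is therefore described in both accuracy and number of iterations by the stationary distribution it produces.

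Our arguments use that the challengers are drawn independently of the incumbent. It would be interesting to know for which local mutation operators a similar principle holds. The range of possible leading constants for $\lambda\ge2$ also remains open.

## A Proof of Lemma 5.2

Let $h=v/q$ and $h'=(vP)/q$, so that $\sum_jq_jh_j=0$. Let $m_j=\sum_iq_iM(j,i)h_i$. By (2),
$$h'_j=(1-\ell_j)h_j+m_j=\sum_iq_iM(j,i)(h_i+h_j).$$

**Part 1.** The Cauchy-Schwarz inequality gives
$$(h'_j)^2\le(1-\ell_j)\sum_iq_iM(j,i)(h_i+h_j)^2 .$$
Multiply by $q_j(1+\ell_j)$ and sum over $j$. Using $1-\ell_j^2\le1$ and $M(i,j)+M(j,i)=1$, we get
$$\Phi(vP)+Q(vP)\le\sum_{i,j}q_iq_jM(j,i)(h_i+h_j)^2=\frac12\sum_{i,j}q_iq_j(h_i+h_j)^2=\Phi(v).$$

**Part 2.** The same symmetrization shows that
$$\sum_jq_jh_jm_j=\frac12\Big(\sum_jq_jh_j\Big)^2=0.\tag{6}$$

Let $b=\beta(1-\sqrt\beta)$ and $\sigma=5\sqrt\beta$. Apply Lemma 2.1 with $\nu=q$, $A=M^{\mathsf T}$, $\eta=\beta$ and $\varphi(y)=b/(y-b)$. Since $\sqrt\beta\ln(1/\beta)\le2/e$, it gives
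$$\sum_iq_i\frac b{\ell_i-b}\le2\sqrt\beta+3\beta\ln\frac1\beta\le\sigma .$$
Therefore $\sum_iq_iM(j,i)\,\ell_i/(\ell_i-b)\le1-\ell_j+\sigma$. By the Cauchy-Schwarz inequality,
$$m_j^2\le(1-\ell_j+\sigma)\sum_iq_iM(j,i)\,\frac{\ell_i-b}{\ell_i}\,h_i^2 .$$
Since $\sum_jq_jM(j,i)=\ell_i$, it follows that
$$\sum_j\frac{q_jm_j^2}{1-\ell_j+\sigma}\le\sum_iq_i(\ell_i-b)h_i^2.\tag{7}$$

Next we expand $(h'_j)^2$, dropping the index $j$. We use $-2\ell hm\le\ell^2h^2/\kappa+\kappa m^2$ with $\kappa=(\ell+\sigma)/(1-\ell+\sigma)$, and obtain
$$(h')^2\le\Big(1-2\ell+\frac{(1+2\sigma)\ell^2}{\ell+\sigma}\Big)h^2+2hm+\frac{1+2\sigma}{1-\ell+\sigma}\,m^2 .$$
Summing with weights $q_j$ and inserting (6) and (7) gives
$$\Phi(vP)\le\sum_jq_jh_j^2\left[1+4\sigma\ell_j-(1+2\sigma)\Big(\frac{\ell_j\sigma}{\ell_j+\sigma}+b\Big)\right].$$
Here $\ell_j\sigma/(\ell_j+\sigma)\ge\beta/(1+\sqrt\beta/5)\ge b$. Thus
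$$\Phi(vP)\le(1-2b)\,\Phi(v)+4\sigma\,Q(v).\tag{8}$$

Part 1 lets us absorb the last term. Define $V=\Phi+8\sigma(\Phi+Q)$, and note that $\gamma=b/(1+8\sigma)\le1/4$. By (8) and part 1,
$$V(vP)\le(1+8\sigma-2b)\,\Phi(v)+4\sigma\,Q(v)\le(1-2\gamma)\,V(v).$$
Since $\Phi\le V\le(1+16\sigma)\Phi\le64\,\Phi$, iterating this inequality proves the claim. ∎
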